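\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\cH}{\mathcal H}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf E}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\KL}{KL}

\title{The Sample Complexity of Query Feedback for Every Query Family}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
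\maketitle

\begin{abstract}
In multiclass PAC learning with query feedback, the learner asks one yes/no question about each training label, chosen from a fixed family of subsets of the $K$ labels. Hutton, Melrod and Shao placed the sample complexity between $D/\eps$ and $D^2/\eps$, where $D$ is the query dimension of the class, and asked whether the linear bound holds for arbitrary families. We determine the optimal dependence on $D$ for each family separately. Up to logarithmic factors it is $\alpha D/\eps$, where the \emph{price} $\alpha$ is defined by a problem about one random label and one question. Hence the query dimension characterizes the sample complexity of all non-trivial classes exactly when the price is polylogarithmic. This holds for every taxonomy and every family of intervals. It fails for the subsets of size at most $s$, where the optimal bound is $\widetilde\Theta(D\min\{D,s,K/s\}/\eps)$. Every family has price $O(\sqrt{K\log K})$.
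\end{abstract}

\section{Introduction}

Consider a multiclass learner that is never shown a label. For each training instance it names a set of labels and is told whether the true label is among them. The sets it may name form a fixed family $\cQ$. If $\cQ$ consists of the singletons, this is bandit feedback, whose sample complexity Hanneke, Meng, Moran and Shaeiri \cite{bds} characterized by the bandit DS dimension. Hutton, Melrod and Shao \cite{hms} formulated the general problem and extended that parameter to the \emph{query dimension} $D$. They proved that $\Omega(D/\eps)$ rounds are necessary and $\widetilde O(D^2/\eps)$ are sufficient. Their main open question is whether the lower bound can be attained for arbitrary $\cQ$.

The linear bound is known at two extremes: singletons \cite{bds}, and families that can split every candidate set evenly \cite{hms}. Natural annotation protocols lie in between. An annotator may be asked whether an image falls under a node of a taxonomy \cite{hu}, or whether its label appears on a short list \cite{su}. A bound for the worst possible family says little about either protocol. We therefore ask:

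\begin{center}
\emph{For a given query family $\cQ$, how many rounds does it take to learn\\ a class of query dimension $D$?}
\end{center}

We answer this question for every $\cQ$ and every $D$, up to logarithmic factors. The answer tells us exactly which families admit a characterization by the query dimension. Taxonomies do, and short lists in general do not.

\section{Overview and Main Results}

The answer is governed by a parameter that we call the \emph{price} of $\cQ$. We describe it here and define it formally in Section~\ref{sec:price}. Throughout, $\widetilde O$ and $\widetilde\Theta$ hide factors polylogarithmic in $K$, $1/\eps$ and $1/\delta$. They hide no other dependence on $\cQ$, and none on $D$.

\paragraph{Query dimension as advice.}
Let $\tau(E)$ be the number of adaptive queries needed to identify a label known to lie in $E$. We show that the query dimension has the following meaning. A class has dimension roughly at most $D$ when, for every $k$, roughly $D/k$ bits of advice about the target confine its label at each instance to a list $E$ with $\tau(E)<k$. Our learner receives no advice and has to extract it from the responses. The price measures how slow this extraction can be.

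\paragraph{Hints about one label.}
A \emph{hint system} is a random label $Y$ in a set $C$, together with random lists $E_0,E_1,\dots$ that contain $Y$ and satisfy $\tau(E_j)<2^j$. Its \emph{error} $\eta$ is the probability that the best blind guess of $Y$ is wrong. Its \emph{leakage} is
\[
 \cI=\max_{A\in\cQ}\ \max_j\ 2^j\, I\bigl(E_j,E_{j+1},\dots;\ \ind{Y\in A}\bigr),
\]
where $I$ is mutual information. The weight $2^j$ reflects the fact that the advice at level $j$ is $2^j$ times shorter. The price $\alpha_\cQ(D,\eps)$ is the supremum of $\eta/\cI$ over systems with $\eta\ge\eps$ on sets $C$ that can occur in a class of dimension $D$. We write $\alpha(\cQ)$ for the supremum with no restriction.

\paragraph{Sample-complexity bounds.}
The price is the factor by which the sample complexity can exceed $D/\eps$.

\begin{theorem}[Every query family, informal]\label{thm:informal}
Fix $\cQ$, $D\ge1$ and $0<\eps,\delta\le1/8$. Every class of query dimension at most $D$ can be learned in
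\[
 \widetilde O\Bigl(\alpha_\cQ(D,\eps/48)\,\frac D\eps\Bigr)
\]
rounds. Some class of query dimension $\widetilde O(D)$ requires $\Omega\bigl(\alpha_\cQ(D,4\eps)\,D/\eps\bigr)$ rounds.
\end{theorem}

In particular, the bound $\widetilde O(D/\eps)$ holds for all classes if and only if $\alpha(\cQ)$ is polylogarithmic in $K$ (Corollary~\ref{cor:iff}).

\paragraph{Natural query families.}
Computing the price gives the following rates (Corollary~\ref{cor:examples}).
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Query family & Sample complexity & Scope\\
\hline
any taxonomy or family of intervals & $\widetilde\Theta(D/\eps)$ & every non-trivial class\\
all sets of size at most $s\le K/2$ & $\widetilde\Theta(D\min\{D,s,K/s\}/\eps)$ & worst class of dimension $D$\\
arbitrary & $\widetilde O(D\min\{D,\sqrt K\}/\eps)$ & every class\\
\hline
\end{tabular}
\end{center}
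The second family joins the two known cases, $s=1$ and $s=K/2$, and the linear bound fails polynomially between them. At $s=\sqrt K$ it shows that the last row is optimal. The first row does not extend to the union of two taxonomies.

\subsection{Overview of the proof of Theorem~\ref{thm:informal}}

\paragraph{Lower bound.}
We turn a hint system into a class. The hypotheses are the leaves of a tree whose level $j$ has $\exp(\widetilde O(D/2^j))$ nodes. A random instance attaches a hint to every node by running the hint system down the tree. The nodes at level $j$ serve as advice, so the query dimension is $\widetilde O(D)$. A fixed query reveals about $\cI/2^j$ nats on the target's ancestor at level $j$, which suggests that no level is decoded within $D/\cI$ rounds.

The difficulty is that the learner sees all the hints before choosing its query, and may aim it at particular nodes. We track the likelihood of each subtree and delete subtrees whose likelihood becomes too large. The surviving weight is spread out enough that all queries behave like fixed ones. A moment bound at each level then shows that little weight is ever deleted.

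\paragraph{Upper bound.}
The learner first uses unlabeled instances to build, for each $j$, a family of $\exp(\widetilde O(D/2^j))$ list functions with $\tau<2^j$, one of which nearly always contains the target. To obtain such lists we split a candidate set into an easy part and a hard part, chosen so that every large subset of the hard part is expensive to refine. The query dimension then bounds the cost of halving the hard part.

The learner next keeps a distribution over the advice at each level, and uses a potential in which level $j$ has weight $2^j$. This potential has range $\widetilde O(D)$. The definition of the price and a minimax argument show that each expected mistake raises it by about $1/\alpha$.

\section{Related Work}

\paragraph{Bandit and query feedback.}
The closest work is \cite{hms}, from which we take the model, the query dimension and its basic properties. The balanced case there and the singleton case of \cite{bds} are the linear bounds that we know of; Zhang, Yang and Wang \cite{zyw} sharpen the latter. For those two cases the earlier bounds have better logarithmic factors than ours. Hu et al.\ \cite{hu} study questions from a taxonomy empirically, and Su et al.\ \cite{su} estimate risk from random subsets of a fixed size.

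\paragraph{List learning and covers.}
Our list learner is built from one-inclusion predictors \cite{hlw,cp}. It relies on the polynomial method of Hanneke et al.\ \cite{sauer} and the density theorem of Pabbaraju \cite{pab}. Lemma~\ref{lem:orient} is their argument, repeated with a list size that varies by coordinate. Repeated halving of lists appears in \cite{bds,hms}. Obtaining a cover by running a learner on all labelings of an unlabeled sample is a device from \cite{hklm}; see also the list covers in \cite{pab}.

\paragraph{Information ratios and coding.}
The price is an information ratio in the spirit of Russo and Van Roy \cite{rvr}. The minimax step that turns it into an algorithm is exploration by optimisation \cite{lg,xz}. Our ratio measures information about hints at all scales, each with its own weight, and this is what permits a matching lower bound in terms of $D$. The hard class is a superposition code \cite{cover}. Its analysis is related to soft covering \cite{wyner,hv}, except that our learner chooses the channel after seeing each column of the codebook.

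\section{Model}

Let $\cY$ have $K\ge2$ elements, and let $\cQ\subseteq2^\cY$ contain a set other than $\emptyset$ and $\cY$. Let $\cH\subseteq\cY^\cX$ be nonempty and write $\cH(x)=\{h(x):h\in\cH\}$. Information is measured in nats, and all implicit constants are absolute. We make the usual measurability assumptions.

\subsection{Learning with query feedback}

A target $h^*\in\cH$ and a distribution $\cD$ on $\cX$ are unknown. In each round the learner sees a fresh $X\sim\cD$, chooses $A\in\cQ$, and observes $\ind{h^*(X)\in A}$. It may be adaptive, randomized and improper. The sample complexity $m_\cQ(\cH;\eps,\delta)$ is the least number of rounds in which some learner, for all $\cD$ and $h^*$, outputs with probability at least $1-\delta$ a classifier $\widehat h$ with $\cD(\widehat h\ne h^*)\le\eps$.

\subsection{The query dimension}

These definitions are from \cite{hms}. A decision tree $T$ with queries from $\cQ$ partitions $C\subseteq\cY$ into the set $\Pi_T(C)$ of nonempty cells, according to the leaf each label reaches. The \emph{identification depth} $\tau(C)$ is the least depth of a tree with only singleton cells. The \emph{refinement cost} of a singleton is $0$, and otherwise
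\[
 \rho(C)=\min_{T:\,|\Pi_T(C)|\ge2}\ \operatorname{depth}(T)\,\frac{|C|-1}{|\Pi_T(C)|-1}.
\]
Empty minima are infinite. We also put $\rho^*(C)=\max\{\rho(B):\emptyset\ne B\subseteq C\}$ and $\rho^*(\emptyset)=\tau(\emptyset)=0$.

A \emph{witness} is a nonempty set $W$ of label vectors realized by $\cH$ on distinct instances $x_1,\dots,x_d$. Its \emph{$i$-lines} are the sets $\{u_i:u\in W,\ u_{-i}=v_{-i}\}$ for $v\in W$. Let $r_i(W)$ be the least refinement cost of an $i$-line. The \emph{query dimension} is $D_\cQ(\cH)=\sup_W\sum_i r_i(W)$. A class is \emph{non-trivial} if this supremum is positive, finite, and attained with $d\ge2$.

\begin{fact}[\cite{hms}]\label{fact:hms}
\begin{enumerate}
\item[(a)] If $\rho(C)<\infty$, then $\rho(C)\le|C|-1$.
\item[(b)] $\rho^*(C)\le\tau(C)\le(1+\ln K)\rho^*(C)$.
\item[(c)] Both $\rho^*(\cH(x))$ and the Natarajan dimension of $\cH$ are at most $D_\cQ(\cH)$.
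\item[(d)] A non-trivial class has $m_\cQ(\cH;\eps,\delta)\ge D_\cQ(\cH)/(128\eps)$ for $\eps,\delta\le1/8$.
\end{enumerate}
\end{fact}
The upper bound in (b) is their identification-depth lemma for a class on one instance. We also use that $\tau(C)\le K-1$ whenever it is finite.

\section{The Price of a Query Family}\label{sec:price}

We define the price, relate the query dimension to covers by lists, and evaluate the price of several families. The proofs for this section are in Appendix~\ref{app:proofs}.

\subsection{Hint systems}

\begin{definition}[Hint system]
Let $1\le\tau(C)<\infty$, and let $J=J(C)$ be the least integer with $\tau(C)<2^J$. A \emph{hint system on $C$} is a random tuple $(Y,E_0,\dots,E_{J-1})$ with
\[
 Y\in E_j\subseteq C\quad\text{and}\quad\tau(E_j)<2^j\qquad(0\le j<J).
\]
In particular $E_0=\{Y\}$. Write $Z_j=(E_j,\dots,E_{J-1})$ and $b_A=\ind{Y\in A}$. The \emph{error} and the \emph{leakage} of the system are
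\[
 \eta=1-\max_y\Pr[Y=y],\qquad
 \cI=\max_{A\in\cQ}\ \max_{0\le j<J}\ 2^jI(Z_j;b_A).
\]
\end{definition}

\begin{definition}[Price]
For $D\ge1$ and $0<\eps\le1/2$, the \emph{price} $\alpha_\cQ(D,\eps)$ is the supremum of $\eta/\cI$ over hint systems with $\eta\ge\eps$ on sets with $\rho^*(C)\le D$. We put $\alpha(\cQ)=\sup_{D,\eps}\alpha_\cQ(D,\eps)$.
\end{definition}

The price is bounded, and up to a constant it stops growing once $\eps$ falls below $K^{-2}$.

\begin{lemma}\label{lem:basic}
Every hint system on $C$ has $\eta\le\tau(C)\,\cI$. Moreover,
\[
 \tfrac12\le\alpha_\cQ(D,\eps)\le\min\{K,(1+\ln K)D\},
 \qquad \alpha(\cQ)\le30\,\alpha_\cQ(K,K^{-2}).
\]
\end{lemma}

\subsection{Covers by lists}

A \emph{$k$-list function} for $\cH$ is a map $L$ with $L(x)\subseteq\cH(x)$ and $\tau(L(x))<k$ for all $x$. The lists may be long; only their identification depth is restricted. The next theorem supplies the advice used by our learner.

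\begin{theorem}[Small dimension gives small covers]\label{thm:cover}
Let $D\ge\max\{1,D_\cQ(\cH)\}$, $1\le k\le(1+\ln K)D$, $0<\gamma\le1/2$ and $\Lambda=\ln(K/\gamma)$. From $O(D\Lambda^7/(k\gamma))$ unlabeled draws from $\cD$ one can construct a family $\cL$ of $k$-list functions such that
\[
 \ln|\cL|=O\Bigl(\frac{D\Lambda^7}{k}\Bigr)
 \qquad\text{and}\qquad
 \E\min_{L\in\cL}\cD\{x:h^*(x)\notin L(x)\}\le\gamma\quad\text{for every }h^*\in\cH.
\]
\end{theorem}

We use the following converse to bound the dimension of the hard class.

\begin{lemma}[Small covers give small dimension]\label{lem:converse}
Suppose that $\tau(\cH(x))<2^J$ for all $x$. For $0\le j<J$, let $\cL_j$ be a finite family of $2^j$-list functions such that each $h\in\cH$ lies pointwise in some member of $\cL_j$. Then $D_\cQ(\cH)\le28\sum_{j<J}2^j\ln|\cL_j|$.
\end{lemma}

\subsection{Natural query families}

A \emph{taxonomy} is a family in which any two sets are disjoint or nested. Listing the labels in depth-first order makes it a family of intervals.

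\begin{proposition}[Values of the price]\label{prop:values}
\begin{enumerate}
\item[(a)] If $\cQ$ consists of intervals of a linear order on $\cY$, then $\alpha(\cQ)=O(\log K)$.
\item[(b)] If $\cQ$ consists of all sets of size at most $s$, where $1\le s\le K/2$, then for all $D\ge1$ and $\eps\le1/2$,
\[
 \Omega\Bigl(\frac{\min\{D,s,K/s\}}{\log^2K}\Bigr)\le\alpha_\cQ(D,\eps)\le O\bigl(\min\{D,s,K/s\}\log K\bigr).
\]
\item[(c)] Every family has $\alpha(\cQ)=O(\sqrt{K\log K})$.
\item[(d)] For infinitely many $K$, some union of two taxonomies has $\alpha(\cQ)=\Omega(K^{1/4}/\log^2K)$.
\end{enumerate}
\end{proposition}

\section{Algorithm and Analysis}

We now state and prove the two halves of Theorem~\ref{thm:informal}. In both, $\cQ$ is arbitrary, $D\ge1$, $0<\eps\le1/2$, and
\[
 \alpha=\alpha_\cQ(D,\eps),\qquad\Lambda=\ln(8K^2/\eps).
\]

\begin{theorem}[Sample-complexity upper bound]\label{thm:upper}
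If $D_\cQ(\cH)\le D$ and $0<\delta\le1/2$, then
\[
 m_\cQ(\cH;48\eps,\delta)=O\Bigl(\frac{\alpha D}{\eps}\,\Lambda^{10}\log\frac1\delta\Bigr).
\]
\end{theorem}

\begin{theorem}[Sample-complexity lower bound]\label{thm:lower}
There is a non-trivial class $\cH$ on a finite instance space with
\[
 D_\cQ(\cH)=O(D\Lambda^4)\qquad\text{and}\qquad m_\cQ(\cH;\eps/4,1/8)\ge\frac{\alpha D}{\eps}.
\]
\end{theorem}

Together these settle the question of \cite{hms} family by family.

\begin{corollary}[When the query dimension is a characterization]\label{cor:iff}
For every $\cQ$, $\eps\le1/(4K^2)$ and $\delta\le1/8$,
\[
 \sup_{\cH\text{ non-trivial}}\ \frac{m_\cQ(\cH;\eps,\delta)}{D_\cQ(\cH)/\eps}=\widetilde\Theta\bigl(\alpha(\cQ)\bigr).
\]
Over any collection of query families, $m_\cQ(\cH;\eps,\delta)=\widetilde\Theta(D_\cQ(\cH)/\eps)$ holds uniformly for all non-trivial classes and all $\eps,\delta\le1/8$ if and only if $\alpha(\cQ)$ is bounded by a polynomial in $\log K$.
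\end{corollary}

\begin{proof}
Theorem~\ref{thm:upper} bounds the ratio from above for every $\eps$. For the lower bound, use Theorem~\ref{thm:lower} with parameters $K$ and $4\eps$, and Lemma~\ref{lem:basic}. The ``if'' direction now follows from Fact~\ref{fact:hms}(d). For the ``only if'' direction take $\eps=1/(4K^2)$ and $\delta=1/8$.
\end{proof}

\begin{corollary}\label{cor:examples}
Let $D\ge1$ and $\eps,\delta\le1/8$. For a family of intervals, every non-trivial class has sample complexity $\widetilde\Theta(D_\cQ(\cH)/\eps)$. For the sets of size at most $s\le K/2$,
\[
 \sup_{\cH:\,D_\cQ(\cH)\le D}m_\cQ(\cH;\eps,\delta)=\widetilde\Theta\Bigl(\frac{D\min\{D,s,K/s\}}{\eps}\Bigr).
\]
For every family, this supremum is $\widetilde O(D\min\{D,\sqrt K\}/\eps)$.
\end{corollary}

\begin{proof}
Combine the two theorems with Proposition~\ref{prop:values}, Lemma~\ref{lem:basic} and Fact~\ref{fact:hms}(d). In the second claim, apply Theorem~\ref{thm:lower} with $D/(c\Lambda^4)$ in place of $D$, for a large constant $c$. If this number is below $1$, it suffices to apply Fact~\ref{fact:hms}(d) to a non-trivial class of dimension $1$.
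\end{proof}

\subsection{Proof of the upper bound}

If every $\cH(x)$ is a singleton there is nothing to learn. Otherwise let $J\ge1$ be the least integer with $\tau(\cH(x))<2^J$ for all $x$. Then $2^J\le2K$, and $2^j\le(1+\ln K)D$ for $j<J$ by Fact~\ref{fact:hms}. Put
\[
 \xi=\frac{\eps}{32\alpha K},\qquad
 \gamma_j=\frac{\eps}{8\alpha J\,2^j\ln(K/\xi)}.
\]
By Lemma~\ref{lem:basic}, $\ln(K/\xi)$ and $\ln(K/\gamma_j)$ are $O(\Lambda)$.

\paragraph{The algorithm.}
Let $\cL_j$ be the cover from Theorem~\ref{thm:cover} with $k=2^j$ and $\gamma=\gamma_j$, and let $\Theta_j=\cL_j\times\dots\times\cL_{J-1}$. For $\theta=(L_0,\dots,L_{J-1})\in\Theta_0$ write $\theta_j=(L_j,\dots,L_{J-1})$.

A \emph{state} is a tuple $q=(q_j)_{j<J}$, where $q_j$ is a distribution with full support on $\Theta_j$. Its potential at $\theta$ is
\[
 \Psi_\theta(q)=\sum_{j<J}2^j\ln q_j(\theta_j)\le0.
\]
A \emph{move} $(\widehat y,A,q^0,q^1)$ consists of a prediction, a query, and a next state for each response. Lemma~\ref{lem:round} below assigns a random move to each instance and state.

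\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: Learning the advice at all scales}
\begin{enumerate}
\item Build $\cL_0,\dots,\cL_{J-1}$ from the first instances, ignoring the responses. Let every $q_j$ be uniform.
\item In each of $m$ further rounds, observe $X$, draw the move for $(X,q)$, ask $A$, receive $b$, and set $q\gets q^b$.
\item Choose one of these rounds uniformly, and let $q$ be the state at its start. Output the classifier that maps $x$ to the prediction of the move for $(x,q)$, drawn with one random seed shared by all $x$.
\end{enumerate}}}
\end{center}

\paragraph{From the price to a single round.}
The lists in a cover occasionally miss the label. We account for this through the penalty
\[
 c_x(\theta,y)=\frac\eps4+\alpha\ln\frac K\xi\ \sum_{j<J}2^{j+1}\ind{y\notin L_j(x)}.
\]

\begin{lemma}[Mistakes raise the potential]\label{lem:round}
For every instance $x$ and state $q$ there is a finitely supported distribution on moves such that, for all $\theta\in\Theta_0$ and $y\in\cH(x)$, with $b=\ind{y\in A}$,
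\[
 \Pr[\widehat y\ne y]\le\tfrac54\eps+c_x(\theta,y)+\alpha\,\E\bigl[\Psi_\theta(q^b)-\Psi_\theta(q)\bigr].
\]
\end{lemma}

\begin{proof}
The case $|\cH(x)|=1$ is trivial. Otherwise define the loss of a move against $(\theta,y)$ as
\[
 \ind{\widehat y\ne y}-\eps-c_x(\theta,y)-\alpha\bigl(\Psi_\theta(q^b)-\Psi_\theta(q)\bigr).
\]
We claim that against each distribution of $(\theta,Y)$, some move has expected loss at most $\eps/8$. This suffices. Indeed, there are finitely many pairs $(\theta,y)$. If no convex combination of loss vectors had all coordinates below $\eps/4$, a separating hyperplane would give a distribution against which every move loses at least $\eps/4$.

Fix a distribution of $(\theta,Y)$. If $Y\in L_j(x)$, set $E_j=L_j(x)$ and $F_j=\bot$. Otherwise set $E_j=\{Y\}$ and $F_j=Y$. The first $J(\cH(x))$ of these lists form a hint system on $\cH(x)$, and $\rho^*(\cH(x))\le D$. Including the remaining lists in $Z_j$ can only increase mutual information. Let $\widehat y$ be a most likely value of $Y$. By the definition of $\alpha$, some query $A$ satisfies
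\[
 \Pr[\widehat y\ne Y]\le\eps+\alpha\sum_{j<J}2^jI(Z_j;b_A).
\]
Since $Z_j$ is a function of $(\theta_j,F_j,\dots,F_{J-1})$, we have $I(Z_j;b_A)\le I(\theta_j;b_A)+\sum_{i\ge j}H(F_i)$. Bounding entropy by cross-entropy against the law with mass $1-\xi$ on $\bot$ and $\xi/K$ on each label gives
\[
 H(F_i)\le\Pr[Y\notin L_i(x)]\ln(K/\xi)+2\xi.
\]
Now $\sum_{j\le i}2^j<2^{i+1}$, $\sum_{i<J}2^{i+1}\le4K$ and $8\alpha K\xi=\eps/4$. Hence
\begin{equation}\label{eq:bayes}
 \Pr[\widehat y\ne Y]\le\eps+\E\,c_x(\theta,Y)+\alpha\sum_{j<J}2^jI(\theta_j;b_A).
\end{equation}
Let $q_j^b=(1-\xi)\operatorname{Law}(\theta_j\mid b_A=b)+\xi q_j$, or $q_j^b=q_j$ if $b$ has probability zero. Then
\[
 \E\ln\frac{q_j^{b_A}(\theta_j)}{q_j(\theta_j)}
 \ge I(\theta_j;b_A)+\KL\bigl(\operatorname{Law}(\theta_j)\,\|\,q_j\bigr)+\ln(1-\xi)
 \ge I(\theta_j;b_A)-2\xi.
\]
With \eqref{eq:bayes}, this bounds the expected loss by $2\xi\alpha2^J\le\eps/8$.
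\end{proof}

\paragraph{Completing the proof.}
It remains to sum over the rounds.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\theta$ consist of the most accurate member of each $\cL_j$ for $(\cD,h^*)$. For a fresh $X\sim\cD$, the choice of $\gamma_j$ gives $\E\,c_X(\theta,h^*(X))\le\eps/2$, where the expectation includes the covers. The potential is never positive, and at the initial state
\[
 -\Psi_\theta(q)=\sum_{j<J}2^j\ln|\Theta_j|\le\sum_{j<J}2^{j+1}\ln|\cL_j|=O(D\Lambda^8).
\]
Apply Lemma~\ref{lem:round} in each round of Step 2 with $y=h^*(X)$. The potential terms telescope, so the output has expected error at most
\[
 \tfrac74\eps+O(\alpha D\Lambda^8/m).
\]
This is at most $2\eps$ for a suitable $m=O(\alpha D\Lambda^8/\eps)$. Step 1 takes $\sum_jO(D\Lambda^7/(2^j\gamma_j))=O(\alpha D\Lambda^{10}/\eps)$ rounds.

Call a run good if its error is at most $8\eps$. By Markov's inequality this has probability at least $3/4$. Make $O(\log(1/\delta))$ independent runs and output their pointwise plurality. With probability at least $1-\delta$, two thirds of the runs are good. Wherever the plurality is wrong, at least half of the runs are wrong, so at least one sixth are both good and wrong. The plurality therefore has error at most $48\eps$.
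\end{proof}

\subsection{Proof of the lower bound}

Fix a hint system on a set $C$ with $\rho^*(C)\le D$, $\eta\ge\eps$ and $\eta/\cI\ge\alpha/2$. Let $J=J(C)$, and let $y_0$ be a most likely label. Fact~\ref{fact:hms} and Lemma~\ref{lem:basic} give
\[
 2^J\le2\min\{K,D\Lambda\},\qquad \eps/K\le\cI\le2^{J-1}.
\]
For a large absolute constant $c_0$, set
\[
 n=c_0D\Lambda^3,\quad m=\Bigl\lfloor\frac n{24\cI}\Bigr\rfloor,\quad
 M_j=e^{n/2^j},\quad N_j=\lceil M_j^4\rceil,\quad s_j=\frac{2^{j-J}}\Lambda,
\]
and $R=e^\Lambda$, $G=\exp(n/(2^J\Lambda))$. For $j<J$ we have $M_j^{s_j}=G$, $M_j\ge G^2$ and $R^{s_j}\le e$.

We choose $c_0\ge768$ so large that
\begin{equation}\label{eq:G}
 \sqrt G\ge16KR(m+1)^2.
\end{equation}
This is possible because $\ln G\ge\frac{c_0}2\max\{\Lambda,D/K\}$, while $m\le nK/\eps$ and $\ln D\le\ln K+D/K$ show that the logarithm of the right side is $O(\Lambda+D/K+\ln c_0)$. Also $n\ge24\cI$, so $m\ge n/(48\cI)$.

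\paragraph{The hard class.}
Take a tree with its root at level $J$, in which each node at level $j+1$ has $N_j$ children at level $j$. Let $Z_J$ be the empty tuple. A random instance $X\sim\cD$ assigns a value $X(v)$ to every node. The root receives $Z_J$. Given the value $z$ of a node at level $j+1$, its children receive independent draws from the law of $Z_j$ given $Z_{j+1}=z$. Since $Z_{j+1}$ is a function of $Z_j$, the values along any root-to-leaf path have the law of $(Z_J,\dots,Z_0)$.

The instance space is the support of $\cD$ together with one extra point $x_\star$. For each leaf $\theta$, let $h_\theta(x)$ be the label specified by $x(\theta)$, and let $h_\theta(x_\star)=y_0$. The class $\cH$ consists of these functions.

\begin{lemma}\label{lem:dim}
$D_\cQ(\cH)\le280Jn=O(D\Lambda^4)$.
\end{lemma}

\begin{proof}
A node $v$ at level $j<J$ defines a $2^j$-list function: take the list $E_j$ recorded in $x(v)$, intersected with $\cH(x)$, and take $\{y_0\}$ at $x_\star$. It contains $h_\theta$ for every leaf $\theta$ below $v$. The number of nodes at level $j$ has logarithm $\sum_{i\ge j}\ln N_i\le10n/2^j$. Apply Lemma~\ref{lem:converse}.
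\end{proof}

\paragraph{A reference experiment.}
We compare the true responses with independent coin flips. Put $\zeta=\cI/2^{J+2}$, so that $1/R\le\zeta\le1/8$. For a query $A$, a bit $b$ and a value $z$ of $Z_j$, define
\[
 \pi_A(b)=(1-2\zeta)\Pr[b_A=b]+\zeta,\qquad
 r_{A,b}(z)=\frac{\Pr[b_A=b\mid Z_j=z]}{\pi_A(b)}\in[0,R].
\]
Thus $\sum_b\pi_A(b)r_{A,b}(z)=1$ and $\E[r_{A,b}(Z_0)\mid Z_j]=r_{A,b}(Z_j)$.

\begin{lemma}\label{lem:moment}
For every query $A$ and every $j<J$,
\[
 \sum_b\pi_A(b)\,\E\,r_{A,b}(Z_j)^{1+s_j}\le g:=1+\frac{12\,\cI}{2^J\Lambda}.
\]
Moreover, $g^m\le\sqrt G$.
\end{lemma}

\begin{proof}
For $s=s_j$ and $r\in[0,R]$,
\[
 r^{1+s}-1-(1+s)(r-1)\le6s\,(r\ln r-r+1).
\]
Indeed, both sides and their first derivatives vanish at $1$, and the second derivatives satisfy $s(1+s)r^{s-1}\le6s/r$. Also,
\[
 \sum_b\pi_A(b)\,\E\bigl[r_{A,b}(Z_j)\ln r_{A,b}(Z_j)\bigr]
 =I(Z_j;b_A)+\KL(\operatorname{Law}(b_A)\,\|\,\pi_A)
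 \le\frac{\cI}{2^j}+4\zeta\le\frac{2\cI}{2^j}.
\]
Averaging the first inequality gives the bound $1+12s_j\cI/2^j=g$. The last claim follows from $m\le n/(24\cI)$.
\end{proof}

\paragraph{Queries that depend on the instance.}
A \emph{weight} is a nonnegative function $w$ on the leaves. We extend it to each node by averaging over the leaves below that node. It is \emph{capped} if $w(v)\le M_j$ for every node $v$ at every level $j<J$. Define
\[
 \Phi_j(w)=\avg_{v\text{ at level }j}w(v)^{1+s_j},\qquad
 w^{A,b}(\theta)=w(\theta)\,r_{A,b}(X(\theta)).
\]
The next lemma controls all queries at once. It is the reason that seeing $X$ before choosing $A$ does not help.

\begin{lemma}\label{lem:uniform}
If $w$ is capped and $X\sim\cD$, then for every $j<J$,
\[
 \E\max_{A,b}\Bigl|\Phi_j(w^{A,b})-\Phi_j(w)\,\E\,r_{A,b}(Z_j)^{1+s_j}\Bigr|\le1.
\]
\end{lemma}

\begin{proof}
We first average out the levels below $j$. Let $v$ be at level $j\ge1$. Given $X(v)$, the values $w^{A,b}(u)$ at the $N_{j-1}$ children $u$ of $v$ are independent. They lie in $[0,RM_{j-1}]$ and have means $w(u)r_{A,b}(X(v))$. By Fact~\ref{fact:hoeffding},
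\[
 \E\max_{A,b}\bigl|w^{A,b}(v)-w(v)r_{A,b}(X(v))\bigr|
 \le RM_{j-1}\sqrt{K/N_{j-1}}\le R\sqrt K/G^2.
\]
For $j=0$ the difference is zero. Both terms lie in $[0,RM_j]$, where $t\mapsto t^{1+s_j}$ is $6G$-Lipschitz. So, at a cost of at most $6R\sqrt K/G\le1/2$, we may replace $\Phi_j(w^{A,b})$ by
\[
 \avg_{v\text{ at level }j}w(v)^{1+s_j}\,r_{A,b}(X(v))^{1+s_j}.
\]
This quantity has the mean stated in the lemma. It is an average of $N_{J-1}$ independent terms, one for each child $u$ of the root. Since $w(v)^{s_j}\le G$, the term for $u$ is at most $3GRw(u)\le3GRM_{J-1}$. By Fact~\ref{fact:hoeffding} again, the expected maximal deviation is at most $3GR\sqrt K/M_{J-1}\le1/2$.
\end{proof}

\begin{lemma}\label{lem:error}
Let the target be $h_\theta$ for a uniform leaf $\theta$. After $m$ rounds with instances from $\cD$, every learner has expected error at least $7\eta/8$.
\end{lemma}

\begin{proof}
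We may assume that the learner is deterministic. Run it in the reference experiment, in which $X_t\sim\cD$ and the response $b_t$ to its query $A_t$ is drawn from $\pi_{A_t}$. All expectations below refer to this experiment. The transcript under the target $h_\theta$ has density
\[
 f(\theta)=\prod_{t\le m}r_{A_t,b_t}(X_t(\theta))
\]
with respect to the reference transcript.

We define capped weights $w_t$, starting from $w_0=1$. In round $t$ put $w_t'(\theta)=w_{t-1}(\theta)r_{A_t,b_t}(X_t(\theta))$. To obtain $w_t$, set to zero all leaves below every node $v$ that is at a level $j<J$ and has $w_t'(v)>M_j$. Then $w_t$ is capped, $w_t\le w_t'$, and $w_m\le f$.

Lemmas~\ref{lem:moment} and~\ref{lem:uniform} give $\E\,\Phi_j(w_t')\le g\,\E\,\Phi_j(w_{t-1})+1$. By induction,
\[
 \E\,\Phi_j(w_t')\le(t+1)g^t\le(m+1)\sqrt G.
\]
The weight deleted in round $t$ satisfies
\[
 w_t'(\mathrm{root})-w_t(\mathrm{root})
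 \le\sum_{j<J}\avg_{v\text{ at level }j}w_t'(v)\ind{w_t'(v)>M_j}
 \le\frac1G\sum_{j<J}\Phi_j(w_t').
\]
We also have $\E\,w_t'(\mathrm{root})=\E\,w_{t-1}(\mathrm{root})$ and $\E f(\theta)=1$. Therefore, by \eqref{eq:G},
\begin{equation}\label{eq:deleted}
 \E\avg_\theta\bigl(f(\theta)-w_m(\theta)\bigr)=1-\E\,w_m(\mathrm{root})
 \le\frac{Jm(m+1)}{\sqrt G}\le\frac\eps{16}.
\end{equation}

The true probability of a correct prediction at a fresh $X$ equals $\E\avg_\theta f(\theta)\ind{\widehat h(X)=h_\theta(X)}$. By \eqref{eq:deleted}, it is at most
\[
 \frac\eps{16}+\E\max_y\avg_\theta w_m(\theta)\ind{h_\theta(X)=y}.
\]
Given the transcript, the inner average has mean $w_m(\mathrm{root})\Pr[Y=y]$, and it is an average of $N_{J-1}$ independent terms in $[0,M_{J-1}]$. Fact~\ref{fact:hoeffding} bounds the display by
\[
 \frac\eps{16}+(1-\eta)+\frac{\sqrt K}{M_{J-1}}\le1-\eta+\frac\eps8\le1-\frac{7\eta}8.\qedhere
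\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mu=\eps/\eta\le1$. Consider the distribution that draws from $\cD$ with probability $\mu$ and otherwise returns $x_\star$. Suppose that an $(\eps/4,1/8)$-learner uses at most $m/(8\mu)$ rounds. With probability at least $7/8$, at most $m$ of its instances differ from $x_\star$. Rounds at $x_\star$ can be simulated without knowing the target. We thus obtain an $m$-round learner whose error under $\cD$ is at most $\eta/4$ with probability at least $3/4$.

Every target differs from the constant $y_0$ on $\cD$-mass exactly $\eta$. Replace the output by this constant whenever the two differ on mass greater than $5\eta/4$. Outputs with error at most $\eta/4$ are unchanged, and the error now never exceeds $9\eta/4$. The expected error is at most $\eta/4+\frac14\cdot2\eta=3\eta/4$, contradicting Lemma~\ref{lem:error}. Hence
\[
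 m_\cQ(\cH;\eps/4,1/8)>\frac{m\eta}{8\eps}\ge\frac{n\eta}{384\,\cI\eps}\ge\frac{\alpha D}\eps.
\]
Lemma~\ref{lem:dim} bounds the dimension. The dimension is positive because $\cH$ contains two different functions. The class is non-trivial because $x_\star$ can be added to any witness without changing its cost.
\end{proof}

\section{Discussion}

For each query family, the best sample-complexity bound in terms of the query dimension is determined by a problem about one label and one question. When the price is polylogarithmic, the resulting bound is tight for every non-trivial class. When the price is large, our bound is tight for the worst class of each dimension, and an individual class may be easier.

We have not optimized the logarithmic factors, and we do not know whether those in $1/\eps$ are needed. The algorithm is not computationally efficient. An efficient learner for taxonomies and an agnostic counterpart of the price remain open.

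\appendix

\section{Learning-Theoretic Background}

\subsection{Growth and concentration bounds}

\begin{fact}[\cite{hl,bchl}]\label{fact:erm}
Let $\cH$ have Natarajan dimension at most $D$, where $D\ge1$. It realizes at most $(eNK^2/D)^D$ label vectors on any $N\ge D$ instances. For $\gamma\le1/2$ and a suitable $N=O(D\log K\log(1/\gamma)/\gamma)$, with probability at least $1-\gamma/2$, every hypothesis that agrees with the target on $N$ random instances has error at most $\gamma/2$.
\end{fact}

\begin{fact}[Maximal form of Hoeffding's inequality]\label{fact:hoeffding}
Consider at most $2^{K+1}$ random variables $S_a$, each an average of $N$ independent variables in $[0,B]$. Then $\E\max_a|S_a-\E S_a|\le B\sqrt{K/N}$.
\end{fact}

\subsection{One-inclusion lists}

An \emph{$i$-edge} of $W\subseteq\cY^r$ is a maximal set of vectors in $W$ that agree outside coordinate $i$. For equal list sizes, the next lemma and its proof are due to \cite{sauer,pab}.

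\begin{lemma}\label{lem:orient}
Let $\ell_1,\dots,\ell_r\ge1$ and $d\ge0$ be integers. Suppose that for every $I\subseteq[r]$ with $|I|>d$, every nonempty $V\subseteq W|_I$ has an $i$-edge of size at most $\ell_i$ for some $i\in I$. Then each $i$-edge of $W$ can keep at most $\ell_i$ of its vectors and reject the rest, so that no vector is rejected more than $d$ times.
\end{lemma}

\begin{proof}
Identify the labels with distinct reals. A monomial is \emph{heavy} in $i$ if its degree in the $i$th variable is at least $\ell_i$. We claim that the monomials with at most $d$ heavy coordinates span $\mathbb R^W$.

Take a monomial whose set $I$ of heavy coordinates has $|I|>d$. Delete the vectors of $W|_I$ one at a time, always choosing a vector $v$ in an $i$-edge of the remaining set that has size at most $\ell_i$. Let $P_v(u)$ be a polynomial in $u_{-i}$ interpolating $\ind{u_{-i}=v_{-i}}$, multiplied by $\prod(u_i-v_i')$ over the other vectors $v'$ of that edge. It is nonzero at $v$ and vanishes at all vectors deleted later. Hence the $P_v$ span $\mathbb R^{W|_I}$. No monomial of $P_v$ is heavy in all of $I$. Rewriting the $I$-part of our monomial in terms of the $P_v$ therefore lowers the number of heavy coordinates, and the claim follows by induction.

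Choose a basis of such monomials. Those not heavy in $i$ restrict to polynomials of degree below $\ell_i$ on each $i$-edge $e$, so there are at most $\sum_e\min\{|e|,\ell_i\}$ of them. Thus at least $\sum_e(|e|-\ell_i)_+$ are heavy in $i$. Write $\ell_e=\ell_i$ for an $i$-edge and sum over $i$. Since the hypothesis passes to subsets, we obtain
\begin{equation}\label{eq:density}
 \sum_e(|e\cap W'|-\ell_e)_+\le d|W'|\qquad\text{for all }W'\subseteq W.
\end{equation}

Form a flow network with capacity $(|e|-\ell_e)_+$ from the source to each edge $e$, capacity $1$ from $e$ to each of its vectors, and capacity $d$ from each vector to the sink. A cut with the vectors $W'$ on the source side has capacity at least
\[
 d|W'|+\sum_e\min\{(|e|-\ell_e)_+,|e\setminus W'|\}\ge\sum_e(|e|-\ell_e)_+,
\]
by \eqref{eq:density}. An integral maximum flow therefore saturates the source, and it specifies the rejections.
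\end{proof}

\section{Proofs for the Price and the Covers}\label{app:proofs}

\subsection{Covers by lists}

Fix $D\ge\max\{1,D_\cQ(\cH)\}$. For $\kappa\ge2$, call a set $U$ \emph{$\kappa$-hard} if $|\Pi_T(U)|\le t|U|/\kappa$ for every integer $t\ge1$ and every tree $T$ of depth at most $t$. The empty set is hard, a nonempty hard set has at least two elements, and a disjoint union of hard sets is hard.

\begin{lemma}\label{lem:hard}
The following hold for subsets of $\cH(x)$.
\begin{enumerate}
\item[(a)] Every $C$ has a $\kappa$-hard subset $U$ with $\rho^*(C\setminus U)\le2\kappa$.
\item[(b)] If $U$ is $\kappa$-hard and $B\subseteq U$ has $|B|>|U|/2$, then $\rho(B)\ge\kappa/2$.
\item[(c)] A union of $r$ sets with $\rho^*\le2\kappa$ has $\rho^*\le4r\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\rho(B)\ge2\kappa$, then $|B|\ge2\kappa$ by Fact~\ref{fact:hms}(a). A tree of depth at most $t$ then has at most $1+t|B|/(2\kappa)\le t|B|/\kappa$ cells on $B$, so $B$ is hard. Take $U$ to be a maximal hard subset of $C$.

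(b) A tree of depth $t$ with $c\ge2$ cells on $B$ has $c\le t|U|/\kappa$. Its cost is $t(|B|-1)/(c-1)\ge t|B|/c\ge\kappa/2$.

(c) Let $B$ be a subset of the union. If $|B|\le2r$, then $\rho(B)\le2r$. Otherwise one of the $r$ sets meets $B$ in a set $B'$ with $|B'|\ge|B|/r>2$. An optimal tree for $B'$ has at least as many cells on $B$ as on $B'$. Hence $\rho(B)\le2\kappa(|B|-1)/(|B'|-1)\le4r\kappa$.
\end{proof}

\begin{lemma}[A weak list learner]\label{lem:weak}
Let $\kappa\ge2$, $S=\lfloor\log_2K\rfloor+1$ and $w=S\lceil4SD/\kappa\rceil$. There is a deterministic learner that maps $w$ examples, labeled by any $h^*\in\cH$, to a function $L$ such that each $L(x)$ is a union of $S$ subsets of $\cH(x)$ with $\rho^*\le2\kappa$. If the instances are drawn independently from $\cD$, then $\E\,\cD\{x:h^*(x)\notin L(x)\}\le1/2$.
\end{lemma}

\begin{proof}
Start with $C(x)=\cH(x)$ and $L(x)=\emptyset$. Each of $S$ stages takes the hard set $U(x)\subseteq C(x)$ from Lemma~\ref{lem:hard}(a) and adds $C(x)\setminus U(x)$ to $L(x)$. It then uses $n=w/S$ fresh examples to choose a new set $C(x)\subseteq U(x)$ of size at most $\ell_x=\lfloor|U(x)|/2\rfloor$, as follows.

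For a finite set $F$ of instances with nonempty $U(x)$, let $W_F=\cH|_F\cap\prod_{x\in F}U(x)$. This set satisfies the hypothesis of Lemma~\ref{lem:orient} with $d=\lfloor2D/\kappa\rfloor$. Otherwise Lemma~\ref{lem:hard}(b) would give a witness with more than $2D/\kappa$ coordinates, each of cost at least $\kappa/2$. Fix the resulting choice of kept vectors for every $F$.

Retain the examples $(x,y)$ with $y\in U(x)$. If $U(x)$ is empty, so is the new set. At a retained instance, the new set consists of the observed label. At any other $x$, let $F$ consist of $x$ and the retained instances. The new set consists of the labels kept by the $x$-edge of $W_F$ that agrees with the retained examples, and is empty if there is no such edge.

Among $n+1$ examples, leave out each in turn. If the omitted label is in $U(x)$ but not in the new set, then the target vector is rejected in direction $x$. The set $F$ is the same in all these cases, and the instances $x$ are distinct, so there are at most $d$ such cases. By exchangeability, a stage loses the target on expected mass at most $d/(n+1)\le1/(2S)$. After $S$ stages every $C(x)$ is empty, so a label that was never lost belongs to $L(x)$.
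\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Let $r=\lceil\log_2(2/\gamma)\rceil$ and $\kappa=k/(5rS(1+\ln K))$, with $S$ as above. Then $\kappa\le D$ and $k/\kappa=O(\Lambda^3)$.

Suppose first that $\kappa<2$, so that $k=O(\Lambda^3)$. Draw the $N=O(D\Lambda^2/\gamma)$ instances of Fact~\ref{fact:erm}, and choose one hypothesis $h$ for each realized label vector. The functions $x\mapsto\{h(x)\}$ form the required family, with $\ln|\cL|=O(D\Lambda)$.

Now let $\kappa\ge2$. The learner of Lemma~\ref{lem:weak} uses $w=O(D\Lambda^5/k)$ examples. Draw $r$ blocks of $N=\lceil4w/\gamma\rceil$ instances each. In every block, either choose nothing, or choose $w$ positions with a realizable labeling and run the learner on them. Take the pointwise union of the outputs. Let $\cL$ contain the results of all possible choices.

By Lemma~\ref{lem:hard}(c) and Fact~\ref{fact:hms}(b), every list has $\tau\le4rS\kappa(1+\ln K)<k$. The number of instances is $rN=O(D\Lambda^6/(k\gamma))$, and
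\[
 \ln|\cL|\le r\ln\Bigl(1+\tbinom NwK^w\Bigr)=O(rw\Lambda)=O(D\Lambda^7/k).
\]

Fix $h^*$ and consider the following choices. In each block, take the first $w$ instances at which the current union misses $h^*$, with their true labels. Choose nothing if there are fewer. Let $e_i$ be the mass missed after $i$ blocks. Given the past, the number $V$ of missed instances in the next block is binomial with parameters $N$ and $e_i$. Given $V\ge w$, the chosen instances are independent draws from $\cD$ conditioned on being missed. Since $\Pr[V<w]\le w\,\E\frac1{V+1}\le\frac{w}{(N+1)e_i}$ when $e_i>0$,
\[
 \E[e_{i+1}\mid\text{past}]\le\frac{e_i}2+e_i\Pr[V<w]\le\frac{e_i}2+\frac\gamma4.
\]
Hence $\E\,e_r\le2^{-r}+\gamma/2\le\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:converse}]
Fix a witness $W$ with coordinate costs $r_i$, all of which are below $2^J$. Let $I_0=\{i:r_i>0\}$, and let $I_j=\{i:r_i\ge4\cdot2^j\}$ for $1\le j<J$. Then $\sum_ir_i\le8\sum_{j<J}2^j|I_j|$.

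Let $i\in I_j$, let $B$ be an $i$-line, and let $L\in\cL_j$. We have $|B|\ge2$, and we claim that $|L(x_i)\cap B|\le\frac34|B|$. This is clear for $j=0$. For $j\ge1$, a tree of depth below $2^j$ identifies the labels of $L(x_i)$. It has at least $|L(x_i)\cap B|$ cells on $B$, and at most $1+2^j(|B|-1)/\rho(B)\le\frac34|B|$.

Process the coordinates $i\in I_j$ in turn. Take an $i$-line of the current witness, and a label on it that belongs to at most three quarters of the surviving lists. Restrict the witness to this label and discard the lists that omit it. The lines in the other directions remain lines of $W$. At the end the witness is nonempty, so some list has survived. Thus $|I_j|\le\ln|\cL_j|/\ln(4/3)$, and $8/\ln(4/3)<28$.
\end{proof}

\subsection{Elementary bounds on the price}

Fix a hint system on $C$, and let $p$ be the law of $Y$. A \emph{light set} is a set of the form $C\cap A$ or $C\setminus A$, with $A\in\cQ$, whose mass is at most $1/2$. We use three observations.

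\begin{enumerate}
\item[(L1)] A light set $A$ has $p(A)\le\cI$. Indeed, $I(Z_0;b_A)=H(b_A)\ge p(A)$.
\item[(L2)] Every $E\subseteq C$ is covered by at most $\tau(E)$ light sets and one further label. To see this, follow an optimal tree for $E$, always giving the answer that excludes a light set. This is the majority-answer argument of \cite{heg}.
\item[(L3)] If $A$ is light and the event $F$ is determined by $Z_j$, then
\[
 \cI/2^j\ge\Pr[F,\ Y\in A]-2\Pr[F]\,p(A).
\]
This is the Donsker--Varadhan inequality for the test function $\ind{F,\ Y\in A}$, together with $\ln(1+(e-1)t)\le2t$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Applying (L1) and (L2) to $C$ gives $\eta\le\tau(C)\cI$, and hence the upper bound on the price. A uniform label on two separated points has ratio $1/(2\ln2)>1/2$.

For the last claim put $\beta=K^{-2}$. Let $P$ be a hint system with $0<\eta<\beta$ and most likely label $y_0$. The system $P'=(1-\beta)P+\beta P(\cdot\mid Y\ne y_0)$ has error $\eta'\in[\beta,2\beta]$. It suffices to show that $\cI'/\eta'\le30\,\cI/\eta$.

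Fix $A$ and $Z=Z_j$. Let $B$ be the one of the two response events that excludes $Y=y_0$; we may assume $P(B)>0$. Then
\[
 P'(B)\le2\beta P(B)/\eta\le2\beta\le\tfrac12,\qquad P'_{Z|B}=P_{Z|B},\qquad P'_Z\ge(1-\beta)P_Z.
\]
Write $\psi(a,c)=a\ln(a/c)-a+c$. For $a\in[0,1]$ and $0<c\le1/2$ we have $\psi(1-a,1-c)\le2(a-c)^2\le4\psi(a,c)$. The binary divergence $\psi(a,c)+\psi(1-a,1-c)$ is therefore at most $5\psi(a,c)$. Taking $a=P'(B\mid Z)$ and $c=P'(B)$ and averaging gives
\begin{align*}
 I_{P'}(Z;b_A)&\le5P'(B)\KL(P_{Z|B}\,\|\,P'_Z)\\
 &\le5P'(B)\bigl(\KL(P_{Z|B}\,\|\,P_Z)+2\beta\bigr)
 \le\frac{10\beta}\eta I_P(Z;b_A)+20\beta^2.
\end{align*}
Since $2^j\le K$ and $\cI/\eta\ge1/K$, we conclude that $\cI'/\eta'\le10\,\cI/\eta+20/K\le30\,\cI/\eta$.
\end{proof}

\subsection{Natural query families}

The following criterion covers both intervals and small sets.

\begin{lemma}\label{lem:packing}
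Suppose that light sets $A_1,\dots,A_r$, with $r\le K$, cover all but at most one label of $C$. Suppose also that every $E\subseteq C$ meets at most $c(\tau(E)+1)$ of them, where $c\ge1$. Then $\eta\le16c(1+\ln K)\,\cI$.
\end{lemma}

\begin{proof}
Order the sets by decreasing mass. It suffices to prove $p(A_i)\le16c\,\cI/i$. For $i<4c$ this follows from (L1). Otherwise choose $j$ with $4c2^j\le i<8c2^j$. The hypothesis for $E=C$ gives $r\le c2^J$ once empty sets are discarded, so $j<J$. The list $E_j$ meets at most $i/4$ of the sets. Hence one of $A_1,\dots,A_i$ meets $E_j$ with probability at most $1/4$. Applying (L3) to this set and this event gives $\cI/2^j\ge p(A_i)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:values}]
\emph{(a) Intervals.}
Arrange $C$ on a circle, so that the light sets are proper arcs. Among the inclusion-maximal light sets, choose a minimal subfamily $A_1,\dots,A_r$ with the same union. By (L2), this union omits at most one label. Each label lies in at most two of the $A_i$, because of three arcs through a point, one is covered by the other two. If $A_i$ meets a light arc, then by maximality it contains an endpoint of that arc. So each light set meets at most four of the $A_i$. By (L2), Lemma~\ref{lem:packing} applies with $c=4$.

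\medskip\noindent\emph{(b) Small sets.}
A nonempty set $E$ has $\tau(E)\le\lceil|E|/s\rceil-1+\lceil\log_2s\rceil$, by testing groups of $s$ labels and then bisecting. Lemma~\ref{lem:basic} thus bounds the price by $O(\min\{D,K/s\}\log K)$. Following the negative answers in a tree gives $|E|\le s\tau(E)+1$. So Lemma~\ref{lem:packing} applies with $c=s$ to the singletons other than a most likely label. This proves the upper bound.

For the lower bound we may assume $D\ge4\log_2K$, since the price is at least $1/2$. Let $k=\lfloor\min\{D/2,K/s\}\rfloor\ge2$, and take $C$ of size $ks$. Then $\rho^*(C)\le\tau(C)\le D$. Let $j_0\ge1$ be least with $2^{j_0-1}\ge\log_2s$. Order $C$ uniformly at random. Let $Y$ be the first label and $E_j$ the first $n_j$ labels, where
\[
 n_j=1\quad(j<j_0),\qquad n_j=\min\{ks,\ s2^{j-1}\}\quad(j\ge j_0).
\]
Then $\tau(E_j)<2^j$ and $\eta\ge1/2$.

Every query has mass at most $1/k$, so the levels $j<j_0$ contribute $O(\log^2K/k)$ to the leakage. Now let $j\ge j_0$. Given $Z_j$, the label is uniform on $E_j$. If $n_j=ks$ or $p(A)=0$, the information is zero. Otherwise, bounding divergence by $\chi^2$ and using the hypergeometric variance gives
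\[
 I(Z_j;b_A)\le\frac{\operatorname{Var}(|A\cap E_j|/n_j)}{p(A)(1-p(A))}\le\frac1{n_j}=\frac2{s2^j}.
\]
Hence $\cI=O(1/s+\log^2K/k)$, as required.

\medskip\noindent\emph{(c) Arbitrary families.}
Let $p_1\ge p_2\ge\cdots$ be the masses of the labels that lie in light sets. By (L2), $\eta\le\sum_ip_i\le2\sqrt K\max_i\sqrt i\,p_i$. So there are $t>0$ and a set $U$ of such labels, each of mass at least $t$, with $\eta^2\le4Kt^2|U|$.

Partition $U$ greedily into blocks, each a largest intersection of a light set with the labels not yet removed. Group the blocks by the power of two $a$ for which their size lies in $(a/2,a]$. Some group has a union $V$ with $|V|\ge|U|/(\log_2K+2)$. By the greedy rule, every light set has at most $a$ labels in $V$. Then (L2) gives $|E_j\cap V|\le a2^j$ and $|V|\le a2^J$, and (L1) gives $\cI\ge ta/2$.

Put $u=t|V|/(8a\cI)$, so that $u<2^J$. We claim that $\cI\ge uta/8$. This is clear if $u<1$. Otherwise choose $j$ with $u/2<2^j\le u$. The group has at least $|V|/a$ blocks, so one of them meets $E_j$ with probability at most $a^22^j/|V|$. Apply (L3) to this event and a light set containing the block:
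\[
 \frac{\cI}{2^j}\ge\frac{ta}2-\frac{2a^22^j\cI}{|V|}\ge\frac{ta}4.
\]
This proves the claim. It follows that $\cI^2\ge t^2|V|/64$, and so $\eta^2\le256K(\log_2K+2)\,\cI^2$.

\medskip\noindent\emph{(d) Two taxonomies.}
Let $k\ge2$ be a power of two and $\cY=[k^2]\times[k^2]$. The first taxonomy consists of the dyadic segments of single rows. The second consists of the dyadic segments of single columns, together with $k$ disjoint bands of $k$ columns each. Finding the band, then the column, then the row shows that $\tau(\cY)=O(k)$. A row has $\tau\le2\log_2k$.

Let $Y$ be uniform on $\cY$. Let $E_j$ be its row if $2^j>2\log_2k$, and $\{Y\}$ otherwise. The response to a band is independent of the row, and all other queries have mass at most $k^{-2}$. So the row levels contribute $O(\log k/k)$ to the leakage. Every query has mass at most $1/k$, so the other levels contribute $O(\log^2k/k)$. Since $\eta\ge1/2$ and $K=k^4$, the claim follows.
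\end{proof}

\end{document}
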